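# Synchronous Counting with Constant Memory and Optimal Resilience

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *synchronous $2$-counting*, the $n$ nodes of a complete network share a clock signal and must agree on the parity of each round. They start in arbitrary states, and up to $f$ of them are Byzantine. For $f=1$, three states per node are known to suffice whenever $n\ge4$. For general $f<n/3$, the most compact deterministic algorithms in the literature store $O(\log^2 f)$ bits per node.

We show that the number of states need not depend on $f$. For all $f\ge1$ and $n\ge3f+1$, there is a deterministic $2$-counting algorithm that stabilises in $O(f)$ rounds and whose number of states per node is bounded by a (large) absolute constant. The resilience is optimal, and the time and the number of states are optimal up to constant factors. More generally, $O(C)$ states suffice for counting modulo $C$, with the same resilience and time.

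## 1 Introduction

**Synchronous Counting.** We study $n$ finite state machines that operate in lock-step. In every round each machine broadcasts its state, and its next state is a function of the $n$ states it has received. The *$C$-counting* problem asks that, whatever the initial states, the machines eventually hold a common value that increases by one modulo $C$ in every round.

**Byzantine Fault Tolerance.** An unknown set of at most $f$ nodes is faulty. These nodes may report any states, and they may report different states to different recipients. The remaining nodes have to stabilise nevertheless. Since a node broadcasts exactly its state, the number $s$ of states bounds both its memory and its message size.

**State of the Art.** Dolev et al. [5] used computer search to study $2$-counting with one faulty node. They showed that $3$ states suffice for all $n\ge4$, that $2$ states suffice for $n\ge6$, and that $2$ states do not suffice for $n=4$.

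For general $f<n/3$, Lenzen, Rybicki, and Suomela [12] achieved stabilisation time $O(f)$ with $O(\log^2f)$ state bits. Lenzen and Rybicki [11] reduced the message size to $O(\log f)$ bits, in a model where nodes may also keep state that they do not send. They left open whether deterministic counting is possible with messages of $o(\log f)$ bits.

**Contributions.** We extend counting with a constant number of states from $f=1$ to the entire range $f<n/3$.

**Theorem 1.** *There are absolute constants $s_*$ and $t_*$ with the following property. For all integers $f\ge1$, $n\ge3f+1$, and $C\ge2$, there is a deterministic $C$-counting algorithm for the complete network on $n$ nodes that tolerates $f$ Byzantine failures, uses at most $s_*C$ states per node, and stabilises in time $t_*f$.*

For $C=2$ the messages have $O(1)$ bits, which answers the question from [11]. Table 1 compares the result with earlier work. We use the strict notion of stabilisation from [5]: after stabilisation, the entire state of a node is its counter value. The constants are very large, so for $f=1$ the algorithms of [5] remain smaller and faster.

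| resilience | stabilisation time | bits per node | reference |
|---|---|---|---|
| $f=1$, $n\ge4$ | $7$ | $2$ (state) | [5] |
| $f<n/3$ | $O(f)$ | $O(f\log f)$ (state) | [6] |
| $f<n/3$ | $O(f)$ | $O(\log^2f)$ (state) | [12] |
| $f<n/3$ | $O(f)$ | $O(\log f)$ (messages only) | [11] |
| $f<n/3$ | $O(f)$ | $O(1)$ (state) | Theorem 1 |

*Table 1: Deterministic $2$-counting algorithms.*

**Structure.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 constructs a clock whose value is stored jointly by the nodes. Its analysis takes three steps: a single block of nodes (Section 5), the competition between blocks for memory (Section 6), and stabilisation (Section 7). Section 8 derives Theorem 1.

## 2 Related Work

**Randomised Algorithms.** With random bits, a constant number of states suffices, at the price of an expected stabilisation time that is exponential in $f$ when $n=3f+1$ [5, 7]. Shared coins give constant expected time, but use large states and private channels [1].

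**Deterministic Algorithms.** Small counters for one fault have been synthesised automatically [3, 5]. For general $f$, Dolev and Hoch [6] run many consensus instances in a pipeline. The algorithms of [11, 12] split the network recursively and keep separate variables for each of the $\Theta(\log f)$ levels. Lenzen and Loss [10] refine this recursion so that the stabilisation time is linear in the actual number of faults, using messages of $O(\log^2n+\log C)$ bits. We do not pursue early stabilisation here.

We use the following result, and only for networks of bounded size.

**Theorem 2** ([12, Theorem 1]). *For all integers $C,n>1$ and $f<n/3$, there is a deterministic $C$-counter on $n$ nodes that tolerates $f$ Byzantine failures, stabilises in $O(f)$ rounds, and uses $O(\log^2f+\log C)$ state bits per node. Here the output of a node is a function of its identifier and its state.*

**Lower Bounds.** A $2$-counter solves binary consensus within its stabilisation time [5]. Hence $f<n/3$ is necessary [14], and a deterministic algorithm needs at least $f+1$ rounds [8]. Linear time is needed even for approximate counting [15]. Trivially, a $C$-counter needs at least $C$ states.

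**Techniques from Prior Work.** From [11, 12] we take the recursion in which one sufficiently correct part of the network supplies round numbers to the whole, and the use of different periods to keep the parts from colliding. Our consensus routine is the phase king algorithm of Berman, Garay, and Perry [2]. Storing large values as codewords in a hierarchy of groups of constant-size automata is an idea from Gács's reliable cellular automata [9], where the faults are random and transient. The weight function in Section 7 resembles those used to avoid forbidden words [13], and the thresholds in Section 8 follow the pattern of Bracha's broadcast [4]. The new ingredient is a way for all levels of the recursion to share a constant number of registers without losing resilience or linear time.

## 3 Problem Formulation

We write $[k]=\{0,\dots,k-1\}$. Intervals consist of integers.

**Algorithms.** The nodes form the set $[n]$. An algorithm with state set $X$ consists of a transition function $A_v\colon X^n\to X$ for each node $v$.

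**Views and Executions.** Fix a set $F$ of faulty nodes. In round $0$ the non-faulty nodes have arbitrary states. A *view of round $r$* is any vector in $X^n$ that agrees with the states of the non-faulty nodes in round $r$. In an *execution*, the state of each $v\notin F$ in round $r+1$ is $A_v(\mathbf u)$ for some view $\mathbf u$ of round $r$, which may depend on $v$.

**Stabilisation.** A *$C$-counting algorithm* has $[C]\subseteq X$. It *stabilises in time $t$* if for every execution with $|F|\le f$ there is an integer $o$ such that every non-faulty node is in state $(r+o)\bmod C$ in every round $r\ge t$.

**Shared Clocks.** A node with constantly many states cannot store a large round number, but it may be able to read one from its view. Most of the paper is devoted to the following statement.

**Theorem 3.** *There is an absolute constant $s_0$ such that for every $n\ge4$ there are an algorithm $\mathbf B$ with at most $s_0$ states, integers $T=O(n)$ and $N$ with $3n\le N=O(n)$, and a function $\operatorname{clk}$ from views to $[N]\cup\{\bot\}$ with the following property. For every execution with $|F|<n/3$ there is an integer $o$ such that $\operatorname{clk}(\mathbf u)=(r+o)\bmod N$ for every view $\mathbf u$ of every round $r\ge T$.*

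## 4 Constructing a Shared Clock

We arrange the nodes in a tree of blocks. Each block stores a counter as a codeword, one symbol per node. When a block completes a period it *pulses*, and its parent then attempts to repair its own counter.

A node belongs to $\Theta(\log n)$ blocks but has room for only constantly many of them. It gives priority to the larger blocks. To let small blocks make progress, every counter periodically releases one per cent of its nodes, whose symbols are not needed for decoding. We will show that these releases nest in such a way that a chain of blocks with few faults stabilises from the bottom up.

### 4.1 Parameters

The releases follow a fixed schedule. A *label* is an element of $[100]\cup\{\mathsf{full}\}$.

**Lemma 1.** *There are an integer $\Lambda$ and a $\Lambda$-periodic sequence of labels $\lambda$ such that for every set $Y$ of at most $8$ integers and every label $\gamma$, some translate of $Y$ is labelled entirely by $\gamma$.*

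*Proof.* Label $\mathbb Z_\Lambda$ uniformly at random. A translate of a non-empty set $Y$ meets at most $64$ translates, so there are at least $\Lambda/64$ pairwise disjoint ones. The probability that the claim fails for some $Y$ and $\gamma$ is therefore at most $101\Lambda^8(1-101^{-8})^{\Lambda/64}$. This is less than $1$ for large $\Lambda$. ∎

**Constants.** Put $Q=100\Lambda$ and $J=40Q$. Choose distinct primes $p_0,\dots,p_{Q-1}>4Q$, and let $\Pi$ be their product. Choose an integer $h$ with $2^h\ge10(\Lambda+1)\Pi$, and put $k=2h+2$ and $q=Q^k$. All of these are absolute constants, and
$$2^h\ge8Q+2,\qquad q\ge10^7QJ. \tag{1}$$

**Time Scales.** For $j\ge0$ define
$$\ell_j=Q^{j+1},\quad P_j=(\Lambda+1)\ell_j,\quad R_j=5P_j,\quad G_j=\Pi R_j,\quad N_j=Q^{j+k}.$$
For $j\ge1$ we have
$$2G_j\le\ell_{j+h}<\ell_{j+2h}=N_{j-1}. \tag{2}$$
The *slot* of order $j$ and index $y$ is the interval of rounds $[y\ell_j,(y+1)\ell_j)$.

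At level $j$, the label of a value $x\in[N_j]$ is $\lambda(\lfloor x/\ell_j\rfloor)$. The period $\Lambda\ell_j$ of this labelling divides $N_j$. The *offset* of $x$ in round $r$ is $(x-r)\bmod N_j$. Applying Lemma 1 to the integers $\lfloor o/\ell_j\rfloor$ and $\lfloor o/\ell_j\rfloor+1$, for up to four offsets $o$, gives the following.

> **Alignment property.** Given at most four offsets and a label $\gamma$, there is a residue class modulo $\Lambda$ such that, throughout each slot of order $j$ with index in this class, all values with these offsets have label $\gamma$. Any $P_j$ consecutive rounds contain such a slot.

**Blocks.** Let $L=\lfloor\log_Qn\rfloor$. If $L\le k$, then $n$ is bounded, and Theorem 3 follows from Theorem 2 with modulus $N=3n$ by letting $\operatorname{clk}$ be the majority output. We therefore assume $L>k$.

The only block of level $L$ is $[n]$. Each block of level $j\ge1$ is split as evenly as possible into $Q$ *children* of level $j-1$, indexed by $[Q]$. A block of level $j$ has between $Q^j$ and $\ell_j$ nodes, and the sizes of blocks of the same level differ by at most one. Hence a block lying $\nu$ levels below $B$ has between $|B|/(2Q^\nu)$ and $2|B|/Q^\nu$ nodes. We put $f_B=\lceil|B|/3\rceil-1$.

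Blocks of level $k$ are *base blocks*, and blocks of level greater than $k$ are *upper blocks*. For $\gamma\in[100]$, *group $\gamma$* of an upper block $B$ is the union of its children with index congruent to $\gamma$ modulo $100$. A group has at most $|B|/50$ nodes.

**Tags.** For $k<j\le L$, let $\operatorname{tag}_j(v)\in[Q]^k$ be the sequence of child indices that leads from the level-$j$ block of $v$ to its level-$(j-k)$ block. In an upper block $B$ of level $j$:

- each of the $q$ values of $\operatorname{tag}_j$ is taken by at most $2|B|/q$ nodes;
- $\operatorname{tag}_e$ is constant for every $e\ge j+k$.

**Codes.** Fix an alphabet $\Sigma$ of size $2^{200}$. At most $2^m|\Sigma|^{0.99m}$ words of length $m$ agree with a given word in more than $m/100$ positions. A greedy choice thus gives $2^m$ words of which any two agree in at most $m/100$ positions. An upper block of level $j$ and size $m$ satisfies $N_j\le m^2\le2^m$. We assign such a *codeword* to each value in $[N_j]$, with the positions indexed by the nodes of the block.

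### 4.2 States

A *record* has the following entries, each of which may also be $\bot$:

- a symbol of $\Sigma$ for each *coded field*: the *gates* $g_0,\dots,g_{Q-1}$, the *counter* $c$, its *copy* $d$, and its *age* $w$;
- a *vote*, which is either a number in $[Q^{k-1}]$ or the symbol $\bullet$;
- a consensus variable $z\in\{0,1,0^*,1^*\}$.

A record is *blank* if all its entries are $\bot$. A *bank* is a partial map from tags to records that is defined on at most $J$ tags.

The state of a node consists of $k$ banks and a state of the counter from Theorem 2. Each base block $B$ runs that counter, with modulus $N_k$ and resilience $f_B$, independently of everything else. The number of states is bounded by an absolute constant.

Let $B$ be an upper block of level $j$. The record that $v\in B$ *displays for $B$* is the one stored under $\operatorname{tag}_j(v)$ in bank $j\bmod k$, or the blank record if there is none. Records do not carry their level, so this record may have been written for a different block.

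In a view, a coded field of $B$ *decodes to $x$* if the displayed symbols agree with the codeword of $x$ in at least $0.64|B|$ positions. There is at most one such $x$. If there is none, the field decodes to $\bot$.

An upper block of level $j$ *pulses* in a view if its field $w$ decodes to $N_j-1$. A base block pulses if more than half of its nodes output $N_k-1$. A block *can pulse* in a round if it pulses in some view of that round.

### 4.3 Transitions

From its view of round $r-1$, node $v$ computes a *proposed record* for round $r$ for each upper block that contains it. It then fills its banks, starting from empty ones. For $j=L,L-1,\dots,k+1$, it stores the level-$j$ proposal under $\operatorname{tag}_j(v)$ in bank $j\bmod k$, provided that the proposal is not blank, the tag is still unused in that bank, and the bank has fewer than $J$ entries.

We now define the proposal for a block $B$ of level $j$ and size $m$, omitting the subscript $j$. A hat denotes a decoded value. The values of $c$ and $d$ are taken modulo $N$, and $\bot+1=\bot$. For $x\in[N]$, let $\operatorname{vote}(x)=x/\ell$ if $\ell$ divides $x$, and $\operatorname{vote}(x)=\bullet$ otherwise.

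A value $x$ of gate $i$ is *active* if $G\le x<2G$ and $(x\bmod p_iR)<R$. A view is *at step $p$* if exactly one gate decodes to an active value $x$, and $p=x\bmod R$. The *stage* of step $p$ is $\lfloor p/P\rfloor\in[5]$. Node $v$ first proposes values according to Figure 1.

> 1. **Gates.** If child $i$ pulses, let $g_i\gets0$. Otherwise let $g_i\gets\hat g_i+1$ if $\hat g_i\in[2G-1]$, and $g_i\gets\bot$ if not.
> 2. **Counter.** Use the first case that applies.
>    - (a) If $\hat c\ne\bot$, and either the label of $\hat c$ is not $\mathsf{full}$ or at least $m-f_B$ nodes display $\operatorname{vote}(\hat c)$, let $c\gets\hat c+1$.
>    - (b) At step $R-1$, let $c\gets\hat d+1$ if $v$ displays $z=1$, and $c\gets0$ otherwise.
>    - (c) Let $c\gets\bot$.
> 3. **Age.** If the proposed $c$ is $0$, let $w\gets0$. Otherwise let $w\gets\hat w+1$ if $\hat w\in[N-1]$, and $w\gets\bot$ if not.
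> 4. **Repair.** Call a number *supported* if more than $f_B$ nodes display it as their vote.
>    - In stage 2, let $z\gets0$. Let $d\gets y\ell+1$ for the least supported number $y$, or $d\gets\hat d+1$ if there is none.
>    - In stage 3, let $d\gets\hat d+1$. Let $z\gets1$ if $v$ displays $z=1$ or some number is supported, and $z\gets0$ otherwise.
>    - In stage 4, let $d\gets\hat d+1$. Run consensus on $z$ during the first $3(f_B+1)$ steps, and keep $z$ afterwards.
>    - In all other cases, let $d,z\gets\bot$.

*Figure 1: The values that node $v$ proposes for block $B$.*

In each coded field, the proposed record contains $v$'s symbol of the codeword of the proposed value, or $\bot$ if that value is $\bot$. There is one exception, which implements the releases: **in the fields $c$ and $w$, node $v$ writes $\bot$ if the label of the proposed value is the number of $v$'s group.** The vote is $\operatorname{vote}(c)$ if the proposed $c$ has label $\mathsf{full}$, and $\bot$ otherwise. The proposed $z$ is written as it is.

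**Consensus.** The first $f_B+1$ nodes of $B$ take turns as king [2]. Each turn has three steps, in which $b$ denotes a bit.

1. Let $z\gets b$ if at least $m-f_B$ nodes display $b$. Otherwise let $z\gets\bot$.
2. Let $z\gets b^*$ if at least $m-f_B$ nodes display $b$. Otherwise let $z\gets1$ if more than $f_B$ nodes display $1$, and $z\gets0$ if not.
3. Let $z\gets b$ if $v$ displays $b^*$. Otherwise let $z\gets1$ if the king displays $1$ or $1^*$, and $z\gets0$ if not.

Suppose that all but at most $f_B$ nodes follow these steps simultaneously. A common bit is then preserved by every turn. After step 1 these nodes display at most one of the two bits, so if one of them holds $b^*$ after step 2, all of them hold $b$ or $b^*$. A king that follows the steps therefore creates agreement. Thus these nodes finish with a common bit, which was the input of one of them. As $3(f_B+1)\le m+2<P$, the result is available at step $R-1$.

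## 5 Analysis of a Single Block

In Sections 5–7 we fix an execution with $|F|<n/3$ and write $\delta(B)=|B\cap F|/|B|$.

In this section, $B$ is an upper block of size $m$, together with a fixed set of non-faulty nodes of $B$ that we call *reliable*. This set will be chosen in Section 6. We say that $B$ is *sound* in round $r\ge1$ if:

- **(S1)** $\delta(B)\le0.35$;
- **(S2)** every reliable node whose proposed record for round $r$ is not blank displays it in round $r$;
- **(S3)** at least $0.4m$ reliable nodes display exactly their proposed record in round $r$.

The block is *good* if it is sound and all but at most $f_B$ of its nodes are reliable. It is *synchronised* in round $r$ if it is good and all reliable nodes propose the same counter value $c\ne\bot$ for that round.

**Reading Codewords.** For a given coded field, let $D_r$ be the set of values other than $\bot$ to which it decodes in some view of round $r$.

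**Lemma 2.** *Assume (S1).*

1. *We have $|D_r|\le2$ for all $r$.*
2. *If $B$ is sound in round $r$ and the values proposed by reliable nodes for round $r$ lie in $S\cup\{\bot\}$, where $|S|\le3$, then $D_r\subseteq S$.*
3. *If $B$ is good in round $r$ and all reliable nodes propose $x\ne\bot$ for that round, then the field decodes to $x$ in every view.*
4. *Let the field be $w$ or a gate, and let $B$ be sound in round $r$. If $x\ge1$ and $x\in D_r$, then $x-1\in D_{r-1}$. For gate $i$, if $0\in D_r$, then child $i$ can pulse in round $r-1$.*

*Proof.* (1) The codeword of a value in $D_r$ matches the symbols of at least $(0.64-\delta(B))m$ non-faulty nodes. Three such values would give $3(0.64-\delta(B))-0.03\le1-\delta(B)$, contrary to (S1).

(2) By (S3), the codeword of a value outside $S$ matches at most $0.6m+0.03m<0.64m$ positions.

(3) All reliable nodes outside one group display their symbols of $x$. There are more than $(2/3-1/50)m>0.64m$ of them.

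(4) Every proposed value other than $\bot$ is $0$ or the successor of an element of $D_{r-1}$. For gate $i$, the value $0$ is proposed only after a pulse of child $i$. Now apply (1) and (2). ∎

**Reaching and Keeping Agreement.** A synchronised block stays synchronised for as long as it is good, whatever its children do.

**Lemma 3.** *If $B$ is synchronised in round $a$ and good throughout $[a,b]$, then it is synchronised throughout $[a,b]$, with a fixed counter offset. In each round of $[a+N,b]$ it pulses in all views if the counter is $N-1$, and in no view otherwise.*

*Proof.* In a synchronised round, the counter decodes to the common value in every view. If its label is $\mathsf{full}$, all reliable nodes display its vote. Hence they all apply rule 2(a). Within $N$ rounds they all propose $c=w=0$. From then on $w=c$, by rule 3 and Lemma 2(3). ∎

One well-behaved child is enough to synchronise a good block.

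**Lemma 4.** *Let $B$ be good throughout $[a+1,a+2G+1]$. Suppose that child $i$ pulses in all views of round $a$ and cannot pulse in $[a+1,a+2G]$. Then $B$ is synchronised in round $a+2G+1$.*

*Proof.* We first find $R$ rounds in which all nodes agree on the step. By Lemma 2(3), gate $i$ decodes to $x$ in every view of round $a+1+x$, for $x\in[2G]$. Put $a'=a+1+G$. The gate is active during the *runs* $a'+yp_iR+[R]$, for $y\in[\Pi/p_i]$.

Consider another gate $i'$. By Lemma 2(4), an active value to which it decodes in a round $r\in[a',a'+G)$ has the form $x_0+r-a'$ with $x_0\in D_{a'}$. There are at most two choices of $x_0$. For a given $x_0$, such a value can be active during run $y$ only if $x_0+yp_iR$ is congruent modulo $p_{i'}R$ to an integer strictly between $-R$ and $R$. This restricts $y$ to two residue classes modulo $p_{i'}$. Since $p_{i'}$ divides $\Pi/p_i$, the fraction of runs that meet another active gate is at most $\sum_{i'\ne i}4/p_{i'}<1$.

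Hence there is a run $[\rho,\rho+R)$ such that every view of round $\rho+p$ is at step $p$. During this run the proposed records of the reliable nodes contain a symbol of gate $i$. By (S2), *all* reliable nodes therefore display their proposed records.

*At most one offset survives.* For $\rho<r<\rho+R$, let $S_r$ be the set of offsets of the counter values that reliable nodes propose for round $r$. These proposals come from rule 2(a). Lemma 2 thus gives $|S_r|\le2$ and shows that the sets $S_r$ are decreasing. Let $\varphi\le f_B$ be the number of nodes of $B$ that are not reliable. Rule 2(a) implies:

> $(*)$ If $o\in S_{r+1}$ and the value $x=(r+o)\bmod N$ has label $\mathsf{full}$, then at least $m-f_B-\varphi>f_B$ reliable nodes display $\operatorname{vote}(x)$ in round $r$.

Suppose that $S_{\rho+P+1}$ contains two offsets. By the alignment property, there is a slot within $[\rho+1,\rho+P]$ in which both corresponding values have label $\mathsf{full}$. In some round of this slot the first value is divisible by $\ell$, so the two votes differ. Then $(*)$ gives $2(m-f_B-\varphi)\le m-\varphi$, contradicting $m>3f_B$. Hence there is an offset $o$ with $S_r\subseteq\{o\}$ from stage 2 onwards.

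*The surviving offset is copied or it disappears.* Call round $r$ a *checkpoint* if $(r+o)\bmod N$ has label $\mathsf{full}$ and is divisible by $\ell$. Every stage contains a checkpoint. A supported number is displayed by some reliable node. So if a number is supported in a view of a round $r$ of stage 2 or 3, then $o\in S_r$, round $r$ is a checkpoint, and the number is $((r+o)\bmod N)/\ell$.

Stage 4 gives all reliable nodes a common bit, which one of them held at the end of stage 3.

- Suppose that the bit is $1$. Then $o\in S_r$ for some round $r$ of stage 3, and hence for all earlier $r>\rho$. By $(*)$, at the first checkpoint of stage 2 all reliable nodes propose a copy $d$ with offset $o$. This offset persists to the end of the run, by Lemma 2(3) and the description of the supported numbers. At step $R-1$, rules 2(a) and 2(b) therefore both give offset $o$.
- Suppose that the bit is $0$. Then some reliable node saw no supported number at a checkpoint $r$ of stage 3. By $(*)$, the set $S_{r+1}$ is empty, and so are the later ones. By Lemma 2(2), the counter decodes to $\bot$ at step $R-1$, and all reliable nodes propose $c=0$.

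In both cases $B$ is synchronised in round $\rho+R\le a+2G+1$. Lemma 3 completes the proof. ∎

**Releasing Registers.** The next lemma needs only soundness, so it also applies to blocks in which slightly more than a third of the nodes are faulty. Call $B$ *calm* in a round if none of its children can pulse and all its gates decode to $\bot$ in all views.

**Lemma 5.** *Let $B$ be sound throughout $[a,b]$.*

1. *If $[a,b]$ has at most $N$ rounds, then $B$ can pulse in at most two of them.*
2. *If no child of $B$ can pulse in $[a,b]$, then $B$ is calm throughout $[a+2G,b]$.*
3. *Suppose that $B$ is calm throughout $[a,b]$, and let $\gamma\in[100]$. There is a residue class modulo $\Lambda$ such that the non-faulty nodes of group $\gamma$ propose blank records for $B$ throughout every slot of length $\ell$ that lies in $[a+1,b]$ and has its index in this class.*

*Proof.* (1) Suppose that $B$ can pulse in rounds $r_1<r_2<r_3$. By Lemma 2(4), the set $D_{r_1}$ of the field $w$ contains the three values $N-1-(r_i-r_1)$. This contradicts Lemma 2(1).

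(2) Suppose that a gate decodes to $x$ in a view of a round $r\in[a+2G,b]$. Lemma 2(2) gives $x<2G$. By Lemma 2(4), a child can pulse in round $r-x-1\ge a$, a contradiction.

(3) Let $O$ be the set of offsets of the values to which $c$ or $w$ can decode in round $a$. Then $|O|\le4$. In a calm round no view is at any step. Hence each proposed value of $c$ or $w$ is $\bot$ or the successor of a decoded value, except that $w=0$ may be proposed together with $c=0$. By induction and Lemma 2(2), all values of $c$ and $w$ that are proposed or decoded in $[a+1,b]$ have offsets in $O$.

Apply the alignment property to $O$ and $\gamma$. In the resulting slots, the nodes of group $\gamma$ write $\bot$ in the fields $c$ and $w$ and in the vote. The other entries are $\bot$ because $B$ is calm. ∎

## 6 Sharing the Registers

We now determine when a block is sound. Higher levels may take its registers away, and records written for lower levels may be mistaken for its own.

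**The Chain.** Let $B_L=[n]$, and for $k<j\le L$ let $B_{j-1}$ be a child of $B_j$ with the least value of $\delta$. Then
$$\delta(B_k)\le\dots\le\delta(B_L)<1/3.$$
A level $j$ with $k<j\le L$ is *exceptional* if some child of $B_j$ has $\delta>0.35$, and *ordinary* otherwise. A child contains at least a fraction $1/(2Q)$ of its parent. So at an exceptional level,
$$\delta(B_j)-\delta(B_{j-1})>\frac{0.35-1/3}{2Q}=\frac1{120Q}. \tag{3}$$
In particular, there are fewer than $40Q=J$ exceptional levels.

An upper block is *relevant* if it is one of the blocks $B_j$, or a child of $B_e$ for an ordinary level $e$. Relevant blocks satisfy (S1). In a relevant block $B$ of level $j$, we declare a node $v$ *reliable* if it is non-faulty and $\operatorname{tag}_j(v)\ne\operatorname{tag}_e(v)$ for all exceptional levels $e\ge j+k$.

Each such $\operatorname{tag}_e$ is constant on $B$. The condition on tags therefore excludes at most a fraction $2J/q\le1/(120Q)$ of $B$. If it excludes any node of $B_j$, then there is an exceptional level above $j$, and (3) gives $\delta(B_j)<1/3-1/(120Q)$. In either case more than two thirds of $B_j$ is reliable. Thus **$B_j$ is good whenever it is sound.**

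**Interference from Below.** Call an upper block $A$ *loud* in a round if at least $|A|/100$ non-faulty nodes display a non-blank record for it. The following bound is an instance of the orthogonality of martingale differences.

**Lemma 6.** *Fix a round, a block $B$, and a residue $\beta$ modulo $k$. The loud blocks contained in $B$ whose level is congruent to $\beta$ have total size at most $40000J|B|$.*

*Proof.* For a non-faulty node $v$, let $\xi_v\in\{0,1\}^q$ indicate the tags in use in its bank $\beta$. For a faulty node, let $\xi_v=0$. Let $\mu(A)$ be the average of $\xi_v$ over a block $A$. Its coordinates lie between $0$ and $1$ and sum to at most $J$. Define
$$\Phi_i=\sum_A|A|\,\|\mu(A)\|^2,$$
where $A$ ranges over the level-$i$ blocks in $B$ and the norm is Euclidean. Then $0\le\Phi_i\le J|B|$.

For an upper block $A$ of level $i$, let $A_\tau$ be its sub-block of level $i-k$ with tag $\tau$. Since $\mu(A)$ is the weighted average of the vectors $\mu(A_\tau)$,
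$$\Phi_{i-k}-\Phi_i=\sum_A\sum_\tau|A_\tau|\,\|\mu(A_\tau)-\mu(A)\|^2. \tag{4}$$
If $i\equiv\beta$ and $A$ is loud, then
$$\sum_\tau|A_\tau|\,\mu(A_\tau)_\tau\ge\frac{|A|}{100},\qquad \sum_\tau|A_\tau|\,\mu(A)_\tau\le\frac{2J|A|}{q}\le\frac{|A|}{200}.$$
By the Cauchy–Schwarz inequality, $A$ contributes at least $|A|/40000$ to (4). Summing (4) over the upper levels $i\equiv\beta$ that occur in $B$ gives a telescoping sum, which is at most $J|B|$. ∎

**Interference from Above.** An ordinary level $e$ is *silent* in a round if all non-faulty nodes of $B_{e-1}$ propose the blank record for $B_e$ for that round.

**Lemma 7.** *Let $B$ be a relevant block of level $j$, and let $r\ge1$. If all ordinary levels $e\ge j+k$ are silent in round $r$, then $B$ is sound in round $r$.*

*Proof.* Put $m=|B|$, and consider how a reliable node $v$ fills bank $j\bmod k$. For $e\ge j+k$ we have $B\subseteq B_{e-1}$. So the only higher levels that can have used this bank are exceptional. There are fewer than $J$ of them, and none of them uses $\operatorname{tag}_j(v)$. This proves (S2).

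It also shows that $v$ displays its proposed record unless the following holds: for some level $i\equiv j\pmod k$ with $k<i\le j-k$, node $v$ has $\operatorname{tag}_i(v)=\operatorname{tag}_j(v)$ and proposes a non-blank record for its level-$i$ block $A$. We bound the number of such nodes.

Call an upper block $W\subseteq B$ *corrupt* if $\delta(W)\ge0.63$. The maximal corrupt blocks are disjoint. Hence at most $(0.35/0.63)m<0.56m$ nodes of $B$ are faulty or lie in a corrupt block.

Let $v$ and $A$ be as above, with $v$ in no corrupt block. By Figure 1, a non-blank proposal requires that, in $v$'s view of round $r-1$, some field of $A$ decodes to a value or some child of $A$ pulses. An upper block with a decodable field is corrupt or loud. Any corrupt child of $A$ is a maximal corrupt block, since all larger blocks that contain it also contain $v$. Therefore one of the following holds in round $r-1$:

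- $A$ has level $k+1$;
- $A$ is loud;
- $A$ has a loud child;
- $A$ has a child that is a maximal corrupt block.

A block is at most $2Q$ times as large as any of its children. By Lemma 6 for the residues $j$ and $j-1$, the possible blocks $A$ have total size at most
$$(1+40000J+2Q\cdot40000J+2Q)\,m\le10^5QJm.$$
On each of them $\operatorname{tag}_j$ is constant, so at most a fraction $2/q$ of its nodes have $\operatorname{tag}_i=\operatorname{tag}_j$. By (1), this accounts for at most $0.02m$ nodes in total.

Finally, at most $2Jm/q\le0.01m$ non-faulty nodes are not reliable. Since $0.56+0.02+0.01<0.6$, condition (S3) holds. ∎

## 7 Stabilisation

Let $\mathcal E$ be the set of ordinary levels greater than $2k$. Only these levels occur in the hypothesis of Lemma 7. We show that they are silent during nested slots.

Since $\delta(B_k)<1/3$ and $B_k$ has bounded size, its counter stabilises by round $T_0$, for an absolute constant $T_0\ge1$. Let $I_{L+k}$ be the first slot of order $L+k$ that starts no earlier than $T_0$.

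**Lemma 8.** *There are slots $I_{L+k}\supset I_{L+k-1}\supset\dots\supset I_{2k+1}$, where $I_i$ has order $i$, such that each lies in the first half of the preceding one and each level $e\in\mathcal E$ is silent throughout $I_e$.*

*Proof.* For $e\in\mathcal E$, call a slot of order $e+h$ *spoiled* if $B_e$ fails to be calm in one of its rounds. Slots of other orders are never spoiled. Let $\sigma_j(I)$ be the number of spoiled slots of order $j$ contained in $I$. For a slot $I$ of order $i$, put
$$\Psi(I)=\sum_{\nu=0}^{h}2^{-\nu}\sigma_{i-\nu}(I).$$
We choose the slots from the top down and maintain $\Psi(I_i)<1$. In particular, no $I_i$ is spoiled. Initially $\Psi(I_{L+k})=0$, because spoiled slots have order at most $L+h<L+k-h$.

Suppose that $I_{i+1}$ has been chosen, where $i\ge2k+1$. All levels $e\in\mathcal E$ with $e\ge i+1$ are silent throughout $I_{i+1}$. By Lemma 7, all relevant blocks of level at least $i+1-k=i-2h-1$ are sound throughout $I_{i+1}$.

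We pick four *candidates* among the slots of order $i$ in the first half of $I_{i+1}$. If $i\notin\mathcal E$, any four will do. If $i\in\mathcal E$, then $B_i$ is calm throughout $I_{i+1}\subseteq I_{i+h}$, and we apply Lemma 5(3) to the group that contains $B_{i-1}$. Apart from its first slot, the first half of $I_{i+1}$ has $Q/2-1\ge4\Lambda$ slots of order $i$. So we can pick four candidates throughout which level $i$ is silent.

Summed over the candidates, the terms of $\Psi$ with $\nu<h$ amount to at most $2\Psi(I_{i+1})<2$. Let $I_i$ be a candidate for which these terms amount to less than $1/2$.

It remains to bound the term with $\nu=h$. It vanishes unless $e=i-2h$ belongs to $\mathcal E$. In that case $B_e$ and all its children are sound throughout $I_i$, and $|I_i|=N_{e-1}$ by (2). By Lemma 5(1), there are at most $2Q$ rounds of $I_i$ in which a child of $B_e$ can pulse. By Lemma 5(2) and (2), a slot of order $e+h$ in $I_i$ can be spoiled only if it is the first one, contains such a round, or directly follows a slot that contains one. The last term is thus at most $(4Q+1)2^{-h}\le1/2$, and $\Psi(I_i)<1$. ∎

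*Proof of Theorem 3.* Let $r_0$ be the first round of $I_{2k+1}$. It lies in the first half of every $I_i$. For $k<j\le L$, Lemmas 7 and 8 show that $B_j$ is good throughout $I_{j+k}$. This slot has $QN_j$ rounds, so it contains $[r_0,r_0+4N_j]$.

We prove the following by induction on $j\ge k$: within $[r_0+2N_j,r_0+4N_j]$, the block $B_j$ pulses in all views in the rounds of one residue class modulo $N_j$, and it cannot pulse in the other rounds. For $j=k$ this holds because $r_0\ge T_0$.

Assume the statement for $j-1$, and choose a round $a\in[r_0+2N_{j-1},r_0+3N_{j-1})$ in which $B_{j-1}$ pulses. Since $2G_j<N_{j-1}$, Lemma 4 applies. Thus $B_j$ is synchronised in round
$$a+2G_j+1\le r_0+4N_{j-1}\le r_0+N_j.$$
Lemma 3 now gives the statement for $j$.

For $B_L$ the hypothesis of Lemma 7 is vacuous, so $B_L$ is good in every round $r\ge1$. Once synchronised, it stays synchronised for ever by Lemma 3. This happens by round $r_0+N_L\le T$, where $T=T_0+3\ell_{L+k}=O(n)$. Let $\operatorname{clk}$ be the decoded counter of $B_L$, and let $N=N_L$. Then $3n\le N\le Q^kn$, and Lemma 2(3) completes the proof. ∎

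## 8 From Shared Clocks to Counters

We now use the shared clock to agree on a value modulo $C$. Our definition of stabilisation requires the nodes to discard the shared clock in the end. We add grades so that no node discards it before agreement is certain.

Let $n=3f+1$, and let $\mathbf B$, $T$, and $N$ be given by Theorem 3. Note that $N\ge5(f+1)$. A state is either a *plain* state $b\in[C]$ or a triple $(y,b,g)$, where $y$ is a state of $\mathbf B$, $b\in[C]$ is a *value*, and $g\in[4]$ is a *grade*. A plain state $b$ is read as $(y_0,b,3)$ for some fixed $y_0$. There are at most $(4s_0+1)C$ states.

From the first components of its view, a node computes its next $\mathbf B$-state $y'$ and the value of $\operatorname{clk}$. It then applies the first applicable rule of Figure 2. Values are taken modulo $C$, and the least $b$ is used if there is a choice.

> 1. If at least $n-f$ nodes show $b$ with grade $3$, switch to the plain state $b+1$.
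> 2. If at least $n-f$ nodes show $b$ with grade at least $2$, switch to $(y',b+1,3)$.
> 3. If at least $n-f$ nodes show $b$ with grade at least $1$, switch to $(y',b+1,2)$.
> 4. If at least $f+1$ nodes show $b$ with grade $3$, switch to $(y',b+1,1)$.
> 5. If $\operatorname{clk}=5u+4$ with $u\in[f+1]$, switch to $(y',b+1,1)$, where $b$ is the value shown by node $u$.
> 6. If at least $f+1$ nodes show $b$ with grade at least $1$, switch to $(y',b+1,0)$.
> 7. Otherwise switch to $(y',b+1,0)$, where $b$ is the node's own value.

*Figure 2: The $C$-counting algorithm for $n=3f+1$.*

*Proof of Theorem 1.* First let $n=3f+1$. In this proof, the offset of a node with value $b$ in round $r$ is $(b-r)\bmod C$. A rule applied *in round $r$* determines the state in round $r+1$.

Let $H_r$ be the set of offsets that non-faulty nodes hold with positive grade in round $r$. An offset is *strong* in round $r$ if at least $n-f-|F|\ge f+1$ non-faulty nodes hold it with positive grade. As $2(n-f-|F|)>n-|F|$, at most one offset is strong in each round. The following facts hold for non-faulty nodes.

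- (i) An offset adopted in round $r$ by one of the rules 1–4 or 6 belongs to $H_r$.
- (ii) An offset adopted in round $r$ by one of the rules 1–3 is strong in round $r$.
- (iii) For $r\ge2$, an offset held with grade $3$ in round $r$ is strong in rounds $r-1$ and $r-2$. Hence so is an offset adopted by rule 4 in round $r$.

Facts (i) and (ii) are immediate. For (iii), grade $3$ results from rule 1 or 2 in round $r-1$. Some non-faulty node then held the same offset with grade at least $2$, which it obtained by one of the rules 1–3 in round $r-2$.

Call a round *unanimous* if all non-faulty nodes hold the same offset with positive grade. After a unanimous round, the offset stays fixed and the least grade increases until it is $3$. Three rounds later all non-faulty nodes are in plain states, and they count correctly for ever. It therefore suffices to find a unanimous round within $O(n)$ rounds.

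Suppose that a non-faulty node applies rule 1 in a round $r\in[2,T+N+6]$, adopting offset $o$. Then at least $f+1$ non-faulty nodes hold $o$ with grade $3$, so every non-faulty node applies one of the rules 1–4. The offset $o$ is strong in rounds $r$ and $r-1$. By (ii) and (iii), all non-faulty nodes adopt $o$, and round $r+1$ is unanimous.

Otherwise, the first components in rounds $2,\dots,T+N+6$ form the beginning of an execution of $\mathbf B$. Choose a non-faulty node $u\in[f+1]$ and a round $r\in[T+6,T+N+6)$ in which $\operatorname{clk}=5u+4$. Rule 5 is not applied in any round $a\in[r-4,r-1]$. For each such $a$, facts (i)–(iii) show that $H_{a+1}\subseteq H_a$ and that
$$\text{each offset in }H_{a+1}\text{ is strong in round }a\text{, or in both rounds }a-1\text{ and }a-2. \tag{5}$$

We claim that $|H_{r-2}|\le1$. If it contained two offsets, then by (5) one of them would be strong in round $r-3$, and the other in rounds $r-4$ and $r-5$. The first also belongs to $H_{r-3}$, so by (5) it is strong in round $r-4$ or $r-5$. This is a contradiction.

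In round $r$ every non-faulty node applies one of the rules 1–5. If all of them apply rule 5, they all adopt the offset of $u$, and round $r+1$ is unanimous. If not, then (i) gives $H_{r-2}=H_{r-1}=H_r=\{o\}$ for some $o$. By (5), $o$ is strong in round $r-2$ or $r-1$. In that round $u$ applies one of the rules 1–4 or 6, and so it adopts $o$. If this happens in round $r-2$, then $u$ retains $o$ in round $r-1$, by (i) or by rule 7. Thus $u$ holds $o$ in round $r$, each of the rules 1–5 yields $o$, and round $r+1$ is unanimous.

The algorithm therefore stabilises in time $T+N+10=O(f)$, and this bound does not depend on $C$.

For $n>3f+1$, we let the first $3f+1$ nodes run this algorithm and the others follow them, much as in [5]. Each additional node switches to the plain state $b+1$, where $b$ is a most frequent value shown by the first $3f+1$ nodes. This adds one round and no states. ∎

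## 9 Conclusions

Deterministic $2$-counting in a complete network can have optimal resilience, linear stabilisation time, and a bounded number of states per node, all at once. The stabilisation time has to grow with $f$, but the memory needed to measure that time can be spread over the network.

We have made no attempt to keep the constants small. The least number of states that suffices for all $f$ and all $n\ge3f+1$ is at least $3$ by [5], and it is finite by Theorem 1. Its value remains open.

## References

1. M. Ben-Or, D. Dolev, and E. N. Hoch. Fast self-stabilizing Byzantine tolerant digital clock synchronization. In *Proc. PODC*, 2008.
2. P. Berman, J. A. Garay, and K. J. Perry. Towards optimal distributed consensus. In *Proc. FOCS*, 1989.
3. R. Bloem, N. Braud-Santoni, and S. Jacobs. Synthesis of self-stabilising and Byzantine-resilient distributed systems. In *Proc. CAV*, 2016.
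4. G. Bracha. Asynchronous Byzantine agreement protocols. *Information and Computation*, 75(2):130–143, 1987.
5. D. Dolev, K. Heljanko, M. Järvisalo, J. H. Korhonen, C. Lenzen, J. Rybicki, J. Suomela, and S. Wieringa. Synchronous counting and computational algorithm design. *Journal of Computer and System Sciences*, 82(2):310–332, 2016. arXiv:1304.5719.
6. D. Dolev and E. N. Hoch. On self-stabilizing synchronous actions despite Byzantine attacks. In *Proc. DISC*, 2007.
7. S. Dolev and J. L. Welch. Self-stabilizing clock synchronization in the presence of Byzantine faults. *Journal of the ACM*, 51(5):780–799, 2004.
8. M. J. Fischer and N. A. Lynch. A lower bound for the time to assure interactive consistency. *Information Processing Letters*, 14(4):183–186, 1982.
9. P. Gács. Reliable cellular automata with self-organization. *Journal of Statistical Physics*, 103:45–267, 2001. arXiv:math/0003117.
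10. C. Lenzen and J. Loss. Early-stabilizing counting. arXiv:2605.18171, 2026.
11. C. Lenzen and J. Rybicki. Near-optimal self-stabilising counting and firing squads. *Distributed Computing*, 32, 2019. arXiv:1608.00214.
12. C. Lenzen, J. Rybicki, and J. Suomela. Efficient counting with optimal resilience. *SIAM Journal on Computing*, 46(4):1473–1500, 2017. arXiv:1508.02535.
13. J. S. Miller. Two notes on subshifts. *Proceedings of the American Mathematical Society*, 140(5):1617–1622, 2012.
14. M. Pease, R. Shostak, and L. Lamport. Reaching agreement in the presence of faults. *Journal of the ACM*, 27(2):228–234, 1980.
15. J. Rybicki. Self-stabilising approximate clock synchronisation requires linear time. arXiv:2611.04725, 2026.
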